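# Closed-Loop Compressive CSIT Estimation for FDD Multi-user Massive MIMO Systems: Exact Training and Feedback Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** The base station of an FDD massive MIMO system must learn $K$ downlink channels from one pilot sequence that all users hear. If each channel has $s$ paths among $M$ angular bins, open-loop compressive training uses on the order of $s\ln(M/s)$ pilots. Steering the pilots by feedback removes most of the logarithm for one user, but its cost is usually taken to grow linearly in $K$. In this paper, we determine that cost under a Bernoulli form of the joint sparsity model of Rao and Lau. With $R$ feedback rounds, $N$ antennas per user, $s_c$ common paths and received pilot SNR $\rho$, the least number of pilots for which the normalized estimation error can vanish is asymptotic to
$$
\frac{s-s_c+s_c/K}{N}\left[a+R\left(\frac{\ell-a}{R!}\right)^{1/R}\right],\qquad \ell=\frac{\ln (M/s)}{\ln\rho},\quad a=\frac{\ln\min(K,M/s)}{\ln\rho}.
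$$
This holds as $s,\rho,\ell\to\infty$, uniformly in $K$, provided $s_c/s$ stays bounded away from one. The term $a$ cannot be removed by any number of rounds. Closing the loop therefore replaces $M/s$ by $K$ inside the logarithm, and it brings no first-order gain once $K\ge M/s$. The scheme that attains the bound also uses the least possible number of feedback bits, although the users only round their received samples.

## I. Introduction

A large antenna array can separate many users only if the base station (BS) has channel state information at the transmitter (CSIT). Under frequency-division duplexing (FDD), this information is bought with downlink pilots and uplink feedback. For unstructured channels, both costs are proportional to the number $M$ of BS antennas. For channels with $s$ paths, compressive sensing (CS) lowers the pilot cost to $O(s\log M)$ [2]. Rao and Lau [1] observed that different users also share scatterers. In their architecture, the BS broadcasts a common pilot, the users return their samples without decoding them, and the BS reconstructs all channels together. They bound the error of a greedy algorithm for a pilot matrix fixed in advance. The underlying question is how small the training and feedback overhead of such a system can be.

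Since the BS receives the samples, it can also use them to choose later pilots. For one signal, the benefit is well documented. Indyk, Price and Woodruff [10] recover an approximately $s$-sparse vector from $O(s\log\log(M/s))$ adaptive measurements. With $R$ rounds, Price and Woodruff [11] prove a lower bound of $\Omega(R\log^{1/R}M)$. For fixed $R$, Kamath and Price [12] obtain the order $s\log^{1/R}(M/s)$ up to a factor $\log^*s$, with a lower bound that requires $s$ to be small. Related results for noise added after the measurement appear in [13], [14], and hierarchical beam training [3] rests on the same principle.

For many users, the prevailing view is that interactive training has to be repeated for each user. This is a standard argument for open-loop designs [4], [5]. Joint bisection for two users is studied in [6], and non-interactive multi-user beam alignment in [7]. Other schemes adapt the pilot length [8] or infer the supports from the uplink [9]. We know of no earlier result that determines how the cost of adaptive common pilots depends on $K$. Two difficulties stand in the way.

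- **How to steer one pilot toward many users.** Feedback helps because the BS can concentrate its power on the directions that remain plausible. With many users, almost every direction stays plausible for somebody until a good deal has been learned about all of them.
- **How to bound the value of arbitrary feedback strategies.** After a few adaptive pilots, the paths of a channel are dependent under the posterior. The BS may then make them add coherently, so the usual received-power bound loses a factor $s$. It may also locate a few paths early and observe them at very high SNR. A sharp converse has to control both effects.

In this paper, we resolve both difficulties. In Section III, we give a scheme whose first round narrows the location of each path by a factor of somewhat more than $K$. Its later rounds refine the paths of all users at once, at several superposed power levels. In Section IV, we show that its pilot length and feedback load are both optimal, including the leading constants. The main consequence is that the price of serving $K$ users is $\ln\min(K,M/s)/(N\ln\rho)$ pilots per individual path, however often the users feed back.

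Several ingredients come from earlier work. The model and the raw-sample feedback are those of [1]. Refinement with growing SNR is the idea of [10], and the view of support recovery as multiple-access decoding is from [15], [16]. Unequal powers for sparse recovery appear in [17]. Grouping coordinates by posterior weight, and the resulting product of round lengths, go back to the one-sparse argument of [11]. The steps specific to this paper are the analysis of shared power (Lemmas 4 and 5), an information inequality with no loss in $s$ (Lemma 3), and the optimal level profile that produces the factor $R!$.

*Notations:* Logarithms are natural and information is measured in nats. We write $[M]=\{1,\dots,M\}$, $x^+=\max(x,0)$ and $\ln^+x=(\ln x)^+$. The $j$-th column of $\mathbf H$ is $\mathbf H(j)$, and the $j$-th entry of $\mathbf x$ is $\mathbf x(j)$. Relative entropy is $\mathrm D(\cdot\|\cdot)$, and $\mathbb E[X;E]=\mathbb E[X1_E]$.

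## II. System Model

### A. Multi-user Massive MIMO System

A BS with $M$ antennas serves $K$ users with $N$ antennas each. The angular transforms in [1] are unitary, so we work directly in the angular domain. In slot $t$, user $i$ receives
$$
\mathbf y_{it}=\mathbf H_i\mathbf x_t+\mathbf n_{it},\qquad t=1,\dots,T. \tag{1}
$$
Here $\mathbf H_i\in\mathbb C^{N\times M}$ is constant during training, and the noise entries are i.i.d. $\mathcal{CN}(0,1)$. The pilots satisfy $\mathbb E\sum_t\|\mathbf x_t\|^2\le PT$. We stack the channels into $\mathbf H\in\mathbb C^{KN\times M}$.

### B. Joint Channel Sparsity Model

**Definition 1 (Jointly Sparse Channel).** Each bin $j\in[M]$ contains $K+1$ *candidates*. One is common and is seen by all users. Each of the others is individual and is seen by one user.

Candidate $\sigma$ has an indicator $S_\sigma\sim\mathrm{Bernoulli}(\varepsilon_\sigma)$, where $\varepsilon_\sigma=s_c/M$ if $\sigma$ is common and $\varepsilon_\sigma=(s-s_c)/M$ otherwise. A candidate with $S_\sigma=1$ is a *path*. The vector $\mathbf G_\sigma\in\mathbb C^{KN}$ equals $S_\sigma$ times a vector with i.i.d. $\mathcal{CN}(0,1)$ entries on the antennas that see $\sigma$ and zeros elsewhere. All indicators and Gaussian variables are independent, and
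$$\mathbf H(j)=\sum_{\sigma\text{ in bin }j}\mathbf G_\sigma .$$

This is the common-plus-individual structure of [1], with a distribution placed on the supports. A user has $s$ paths on average, of which $s_c$ are common. Only a fraction $O(s/M)$ of its paths share a bin. The BS knows $s$ and $s_c$ but has no side information about the supports.

### C. Closed-Loop CSIT Estimation and Feedback

An *$R$-round scheme* divides the $T$ slots into rounds of prescribed lengths $T^{(1)},\dots,T^{(R)}\ge0$. After each round, every user sends an error-free message about its observations, taken from a prescribed alphabet. The pilots of a round may depend on all earlier messages and on an independent random seed. At the end, the BS outputs an estimate $\mathbf H^e$.

The case $R=1$ is the architecture of [1], and $R=T$ allows feedback after every pilot. The *feedback overhead* $B$ is the sum of the logarithms of all alphabet sizes, divided by $K$. We allow $B=\infty$. The CSIT quality is measured by
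$$\mathrm{NMSE}=\frac{\mathbb E\|\mathbf H-\mathbf H^e\|_F^2}{KNs}.$$

**Problem 1 (Minimum Overhead).** Find the smallest $T$ and $B$ for which the NMSE can tend to zero.

Let $\rho=Ps/M$, which is the received SNR of an isotropic pilot. Define
$$
L=\ln\frac Ms,\quad \kappa=\min(\ln K,L),\quad \ell=\frac L{\ln\rho},\quad a=\frac\kappa{\ln\rho},\quad s_*=s-s_c+\frac{s_c}K .
$$
All limits are taken along sequences of systems for which $N$ and $c_0>0$ are fixed and
$$
s-s_c\ge c_0s,\qquad s\to\infty,\qquad\rho\to\infty,\qquad\ell\to\infty. \tag{2}
$$
The three quantities may diverge arbitrarily slowly, and $K\ge1$ is unrestricted. Fixed SNR is treated in Corollary 3. The answer to Problem 1 will be given by
$$
T_R^*=\frac{s_*}N\left[a+R\left(\frac{\ell-a}{R!}\right)^{1/R}\right],\qquad T_\infty^*=\frac{s_*a}{N},\qquad B^*=s_*L. \tag{3}
$$

> **Challenge 1:** Attain (3) with a single pilot sequence for all users.

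## III. Closed-Loop Training Algorithm Design

### A. Design Parameters

Fix a slack $\delta\in(0,1/2)$ and a target error $D\in(0,1)$. The design uses large constants $b,\lambda_0,C_1$ and a small constant $\eta$, all chosen in Appendix A.

We describe the design for $a\le(1-\delta)\ell$, in which case $e^\kappa=K$. If $a>(1-\delta)\ell$, we use Schedule I below with $R=1$ and with $\kappa$ and $a$ replaced by zero.

**Groups and sectors.** Let $g=\min(K,\lceil 1/(c_0\delta)\rceil)$. Cover the users by $\lceil K/g\rceil$ groups of exactly $g$ users, so that each group has $m=gN$ antennas. Put $s_g=s-s_c+s_c/g$, and note that $s_*\le s_g\le(1+\delta)s_*$.

Cut $[M]$ into *strips* of $\lfloor bM/s_g\rfloor$ bins. A *sector* consists of $Q$ consecutive strips, numbered $q=1,\dots,Q$, with $Q$ given below. The last sector is padded with empty bins. Set
$$n=\lceil(1+\delta)b/N\rceil,\qquad \mu=mQbs/s_g,\qquad c_1=c_0/(Qb).$$

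**Level schedule.** We use two schedules, each with $\lambda=(\ell-a)^{1/R}$.

- *Schedule I:* $R$ is fixed, $\theta=(R!)^{-1/R}$, and $Q$ satisfies $(1+R/Q)^R\le1+\delta$. Here $\lambda\to\infty$.
- *Schedule II:* $R=\lfloor\ln(\ell-a)/\ln\lambda_0\rfloor$ and $Q=\theta=1$. Here $\lambda_0\le\lambda\le\lambda_0^2$.

Define
$$
f_r(q)=(\theta Q)^{-(R-r)}\binom{q+R-r-1}{R-r},\qquad 0\le r\le R,
$$
and the levels
$$
z_0(q)=\ln\rho,\qquad z_r(q)=\lambda^rf_r(q)\ln\rho\quad(1\le r\le R). \tag{4}
$$
In particular, $z_R(q)=L-\kappa$. In round $r$, each sector is trained separately for
$$
t_r=\left\lceil(1+\delta)^2nQ\left(\theta\lambda+a1_{\{r=1\}}\right)\right\rceil \tag{5}
$$
slots.

**Cells.** The only $0$-cell of a strip is the strip itself. For $r\ge1$, strip $q$ is cut into consecutive *$r$-cells*. Their length is the largest power of two not exceeding $e^{L-\kappa-z_r(q)}$, except that the last cell may be shorter. For large $\lambda$ these partitions are nested, and the $R$-cells are single bins.

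**Lists.** A *list* is a family of triples $(c_k,\mathbf h_k,\nu_k)$ with distinct cells $c_k$, gains $\mathbf h_k\in\mathbb C^m$ and antenna labels $\nu_k\in[m]$. Let $q_k$ be the strip of $c_k$. A list is *admissible* if the following hold.

- **(A1)** At most $n$ members have any given strip and label.
- **(A2)** Every nonempty subfamily with distinct labels satisfies $|\det[\mathbf h_k(\nu_{k'})]_{k,k'}|\ge\eta$.
- **(A3)** $\sum_k\|\mathbf h_k\|^2\le3\mu$.

### B. Proposed Algorithm

*Algorithm 1 (Joint Multilevel Refinement).* For $r=1,\dots,R$, perform Steps 1–3 in every sector. Write $\underline z=z_{r-1}(1)$, $\bar z=z_{r-1}(Q)$ and $A(q)=\sqrt{c_1e^{z_{r-1}(q)}}$.

- **Step 1 (Pilot Training).** In round 1, all strips are *active*. In later rounds, an $(r-1)$-cell is active if it appears in the current list of some group. Give every $r$-cell $c$ an independent signature $\boldsymbol\phi_c\in\mathbb C^{t_r}$ with i.i.d. entries uniform on the unit disc. If $c$ lies in an active cell of strip $q$, send $A(q)\boldsymbol\phi_c$ on every bin of $c$. Send zero on all other bins.
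- **Step 2 (Feedback).** Each user clips the real and imaginary parts of its samples at $\pm C_1e^{\bar z/2}$, rounds them to integers and feeds them back. Let $\hat{\mathbf Y}\in\mathbb C^{t_r\times m}$ collect the values returned by a group.
- **Step 3 (Joint Recovery).** For each group, search the admissible lists of $r$-cells whose gains lie in $e^{-\bar z}(\mathbb Z+\mathrm i\mathbb Z)^m$. For $r\ge2$, the cells must lie inside cells of the group's previous list. Keep any list that satisfies
$$
\Big\|\hat{\mathbf Y}-\sum_kA(q_k)\boldsymbol\phi_{c_k}\mathbf h_k^{\mathsf T}\Big\|_F\le\underline z\sqrt{t_r}. \tag{6}
$$
If there is none, keep the empty list.

The final lists specify the nonzero columns of $\mathbf H^e$. A user who belongs to two groups takes its estimate from the first.

The algorithm rests on three strategies.

- **Sharing the power.** After round $r$, the active cells of all groups occupy a fraction $O(e^{-z_r(q)})$ of strip $q$. The power per bin can be raised by the inverse of this fraction. The factor $K$ is paid for once, in the first round.
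- **Superposing the levels.** Strips whose paths are located more precisely are sent at higher power. The other strips use the signal levels beneath them.
- **Sharing the common paths.** A common path may be assigned to any antenna of the group. It thus contributes only $1/g$ of a path to the load of each user.

### C. Analysis of the Training and Feedback Overhead

**Theorem 1 (Achievable Overhead).** Assume (2), and fix $\delta>0$ and $D>0$. Far enough along the sequence, there are schemes with $\mathrm{NMSE}\le D$, $B\le(1+\delta)B^*$ and $\|\mathbf x_t\|^2\le P$ in every slot, which use

(a) any fixed number $R$ of rounds and $T\le(1+\delta)T_R^*$ pilots; or

(b) $O(\ln\ell)$ rounds and $T\le(1+\delta)T_\infty^*+O(s\ln\ell)$ pilots.

In both cases the BS performs $KM^{O(1)}$ arithmetic operations. The implied constants depend only on $\delta,D,N,c_0$ and, in (a), on $R$.

*Proof.* See Appendix A. ∎

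**Remark 1 (Complexity).** Step 3 is an exhaustive search over lists of bounded length. Its running time is polynomial, but the degree is large. The algorithm is meant to establish the limit, and we make no claim that it is practical.

## IV. Limits on CSIT Estimation Quality

> **Challenge 2:** Show that no pilot strategy, feedback rule or estimator improves on (3).

### A. Lower Bounds on the Estimation Error

Let $F_N$ be the distribution function of $\|\mathbf g\|^2$ for $\mathbf g\sim\mathcal{CN}(0,\mathbf I_N)$, and let
$$\psi(x)=\frac1N\int_0^xF_N^{-1}(y)\,dy .$$
This is the share of the energy carried by the weakest fraction $x$ of the paths. It increases continuously and strictly from $\psi(0)=0$ to $\psi(1)=1$.

**Theorem 2 (Any Number of Rounds).** Assume (2), let $0\le\alpha<1$, and consider any sequence of schemes, with no restriction on the number of rounds. Suppose that either

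(a) $K\to\infty$ and $\limsup T/T_\infty^*\le\alpha$, or

(b) $\limsup B/B^*\le\alpha$.

Then
$$
\liminf\ \frac{s}{s_*}\,\mathrm{NMSE}\ \ge\ \psi(1-\alpha)>0. \tag{7}
$$

*Proof.* See Appendix D. ∎

**Theorem 3 (Fixed Number of Rounds).** Assume (2), and fix $R\ge1$ and $0\le\alpha<1$. Every sequence of $R$-round schemes with $\limsup T/T_R^*\le\alpha$ satisfies (7).

*Proof.* See Appendix E. ∎

Both pilot bounds hold even when the BS is given all received samples without quantization.

### B. Overhead with Respect to the System Parameters

**Corollary 1 (Solution of Problem 1).** Assume (2) and fix $R$. Vanishing NMSE requires $T\ge(1-o(1))T_R^*$ and $B\ge(1-o(1))B^*$. It can be attained with $T\le(1+o(1))T_R^*$ and $B\le(1+o(1))B^*$ simultaneously.

*Proof.* Apply Theorems 2(b) and 3, and let $\delta,D\to0$ slowly in Theorem 1(a). ∎

**Remark 2 (Interpretation of Corollary 1).** To first order, there is no tradeoff between pilots and feedback bits. Joint sparsity enters both costs only through $s_*$, so a common path costs each user $1/K$ of an individual path.

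**Corollary 2 (Overhead with Respect to $K$).** Assume (2), and let the number of rounds be unrestricted. If $a/\ln\ell\to\infty$, the least pilot length for vanishing NMSE is
$$
(1+o(1))\,\frac{s_*\ln\min(K,M/s)}{N\ln\rho}.
$$
If $K=(M/s)^{\beta+o(1)}$ with $\beta>0$, this is $(\min(\beta,1)+o(1))\,T_1^*$, and two rounds attain it.

*Proof.* The first claim follows from Theorems 1(b) and 2(a). For the second, $a/\ell\to\min(\beta,1)$, and hence $T_2^*/T_\infty^*\to1$. ∎

**Remark 3 (Interpretation of Corollary 2).** For $K<M/s$ and a given $\rho$, the leading term does not involve the array size. For $K\ge M/s$, the open-loop architecture of [1], with suitable pilots and decoding, is asymptotically optimal even against schemes that adapt after every symbol.

**Corollary 3 (Fixed SNR).** Fix $\rho>0$, $R$, $N$, $c_0$ and $0<D\le c_0\psi(1/2)/2$. Suppose that $s-s_c\ge c_0s$ and that $s$ and $M/s$ are large enough. Then, uniformly in $K$, the least pilot length for $\mathrm{NMSE}\le D$ in $R$ rounds is
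$$\Theta\Big(s\ln\min(K,M/s)+s\,\big(\ln(M/s)\big)^{1/R}\Big).$$

*Proof.* Theorems 1 and 3 hold along every sequence satisfying (2). So there is a constant $n_0$ such that the least pilot length lies between $T_R^*/2$ and $2T_R^*$ whenever $\min(s,\rho,\ell)\ge n_0$. If $\rho<n_0$, the lower bound persists because less power cannot help. The upper bound follows by repeating each pilot $\lceil n_0/\rho\rceil$ times and averaging. Finally, $a+(\ell-a)^{1/R}=\Theta(a+\ell^{1/R})$. ∎

## V. Numerical Illustration

Table I lists the coefficient of $(\ell-a)^{1/R}$ in (3). For comparison, it also lists the coefficient that Algorithm 1 attains with one power level per round, that is, with $Q=\theta=1$. The optimal coefficient stays below $e$ for all $R$.

**Table I.** Coefficient of $(\ell-a)^{1/R}$.

| $R$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| One power level | 1 | 2 | 3 | 4 | 5 |
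| Optimal, $R/(R!)^{1/R}$ | 1 | 1.41 | 1.65 | 1.81 | 1.92 |

These are values of an asymptotic formula and not simulation results. The main configuration simulated in [1] has $M=160$, $s=17$ and $K=40$. It lies on the side $K>M/s$, but it is too small for (3) to give a quantitative prediction.

## VI. Conclusion

We have determined the training and feedback overhead of jointly sparse FDD channels for every number of users and every fixed number of feedback rounds. We have also determined it for unlimited rounds when $a/\ln\ell\to\infty$. The cost of adaptive common pilots grows logarithmically in the number of users and reaches the open-loop cost at $K=M/s$. The exact error below the threshold, the cost with unlimited rounds when $a=O(\ln\ell)$, and the extension to off-grid paths are not settled here.

## Appendix

Throughout, $C$ denotes a constant that may change from line to line and does not depend on $(M,K,s,s_c,P)$.

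### A. Proof of Theorem 1

We prove the bounds with $1+O(\delta)$ in place of $1+\delta$, which suffices.

The binomial identity for cumulative sums gives $\sum_{q'\le q}f_r(q')=\theta Qf_{r-1}(q)$. In Schedule I,
$$f_0(q)\le f_0(Q)=\prod_{i=0}^{R-1}(1+i/Q)\le1+\delta,$$
and in Schedule II all $f_r$ equal one. Put $\Delta_r(q)=z_r(q)+\kappa1_{\{r=1\}}$. Then (4) and (5) yield
$$
n\sum_{q'\le q}\Delta_r(q')\le\frac{t_r\,z_{r-1}(q)}{1+\delta}\qquad\text{for all }r,q. \tag{8}
$$
An $(r-1)$-cell of strip $q$ contains at most $Ce^{\Delta_r(q)}$ $r$-cells. In every round, $\underline z\le z_{r-1}(q)\le\bar z\le C\underline z$. For large $\lambda$, the value $\underline z$ at least doubles from one round to the next.

Fix a group and a sector, and let $\mathbf H'$ be the corresponding submatrix of $\mathbf H$. Call $\mathbf H'$ *regular* if its nonzero columns lie in distinct $1$-cells and can be labelled so that (A1) holds, (A2) holds with $2\eta$, and (A3) holds with $2\mu$. In any round, the cells that contain these columns are the *true* cells.

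**Lemma 1.** For every $\delta'>0$, the constants $b$ and $\eta$ can be chosen so that $\mathbf H'$ is regular with probability at least $1-\delta'-o(1)$. Moreover, $\mathbb E\|\mathbf H'\|_F^4\le5\mu^2$.

*Proof.* The entries in a row of $\mathbf H'$ are independent, and each satisfies $\mathbb E|h|^4\le4\mathbb E|h|^2$. The energy of a row therefore has mean at most $\mu/m$ and variance at most $4\mu/m$. Since $\mu/m\ge b$, the total energy has mean at most $\mu$ and standard deviation at most $2\mu/\sqrt b$. This gives the moment bound and $\Pr(\|\mathbf H'\|_F^2>2\mu)\le4/b$.

Suppose a strip has $n_i$ individual paths of user $i$ and $n_c$ common paths. Spread the former evenly over the $N$ labels of user $i$, and the latter evenly over all $m$ labels. A label of user $i$ receives at most $(n_i+n_c/g)/N+2$ paths. The variable $n_i+n_c/g$ has mean and variance at most $b$. For $b\ge4N/\delta$, Chebyshev's inequality shows that (A1) fails with probability at most $4gQ/(\delta^2b)$.

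The expected number of pairs of paths of the group that share a $1$-cell is at most $Ce^{-z_1(1)}=o(1)$.

Now condition on the indicators, and suppose that (A1) holds and there is no such pair. The labels depend only on the indicators. Each matrix in (A2) has entries that are either zero or independent $\mathcal{CN}(0,1)$, and its diagonal entries are of the second kind. Its determinant is thus nonzero almost surely. The numbers of subfamilies and of possible zero patterns are bounded. Choosing $b$ large and then $\eta$ small proves the lemma. ∎

We choose $C_1$ so that no noiseless sample of a regular $\mathbf H'$ is clipped.

**Lemma 2.** There is a constant $t_0$, independent of $\lambda_0$, with the following property. Suppose that $t_r\ge t_0$, that $\rho$ is large, and that $\mathbf H'$ is regular. If $r\ge2$, suppose also that the previous list of the group consists of exactly the true cells. Then, given the channel and the past, with probability at least $1-C/\underline z^2$ the new list consists of exactly the true cells and every gain entry is correct to within $e^{-\underline z/4}$.

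*Proof.* Write $t=t_r$. All paths of the group lie in active cells, so its noiseless observation is
$$\mathbf Y^\circ=\sum_{\text{true }k}A(q_k)\boldsymbol\phi_{c_k}\mathbf h_k^{\mathsf T}.$$
Clipping does not increase the distance to $\mathbf Y^\circ$, and rounding adds at most $1/\sqrt2$ per entry. Hence $\mathbb E\|\hat{\mathbf Y}-\mathbf Y^\circ\|_F^2\le3mt$. With probability at least $1-12m/\underline z^2$,
$$
\|\hat{\mathbf Y}-\mathbf Y^\circ\|_F\le\tfrac12\underline z\sqrt t. \tag{9}
$$
Rounding the true gains to the grid preserves admissibility and moves $\mathbf Y^\circ$ by at most $Ce^{-\bar z/2}\sqrt t$. So, under (9), some list passes (6). We exclude two kinds of wrong lists.

*Lists with a false cell.* Fix such a list. For each label used by a false member, choose a false member with that label and the largest strip number, and call it a *head*. Suppose there are $d\le m$ heads, and let $\mathbf V$ be their matrix in (A2).

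The matrix $\hat{\mathbf Y}$ does not depend on the signatures of false cells. Condition on everything except the $t\times d$ matrix $\boldsymbol\Phi$ of head signatures. On the $d$ antennas named by the heads, (6) forces $\boldsymbol\Phi\,\mathrm{diag}(A(q_k))\mathbf V$ into a fixed ball of radius $\underline z\sqrt t$ in $\mathbb C^{td}$. This ball has volume at most $(\pi e\underline z^2)^{td}$. The random matrix has density at most $\pi^{-td}(\eta^2\prod_{\text{heads}}A(q_k)^2)^{-t}$. The list therefore passes with probability at most
$$\exp(Ct\ln\underline z-t\Sigma),\qquad \Sigma=\sum_{\text{heads}}z_{r-1}(q_k)\ge\underline z .$$

Define the *pattern* of a list to consist of the strips and labels of its members, together with a specification of which members occupy which true cells. There are boundedly many patterns. For a given pattern, there are at most $e^{C\underline z}$ choices of gains and at most $C\exp(\sum_{\text{false}}\Delta_r(q_k))$ choices of false cells. Applying (A1) and (8) to each label gives
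$$\sum_{\text{false}}\Delta_r(q_k)\le\frac{t\Sigma}{1+\delta}.$$
The probability that any list with a false cell passes is thus at most
$$\exp\Big(Ct\ln\underline z+C\underline z-\frac{\delta}{1+\delta}\,t\underline z\Big).$$
This is at most $e^{-\underline z}$ when $t\ge t_0$ and $\underline z\ge\ln\rho$ is large.

*Lists with only true cells but an inaccurate gain.* Regard an omitted true cell as having gain zero. Fix a list with gains $\mathbf h_k'$ in which some entry is wrong by more than $e^{-\underline z/4}$. Under (9), it can pass only if
$$\Big\|\sum_kA(q_k)\boldsymbol\phi_{c_k}(\mathbf h_k-\mathbf h_k')^{\mathsf T}\Big\|_F\le2\underline z\sqrt t.$$
Consider the antenna of the wrong entry, and condition on all signatures except that of its cell. The same volume estimate bounds the probability by $(C\underline z^2e^{-\underline z/2})^t$. There are at most $e^{C\underline z}$ such lists, so their total probability is at most $e^{-\underline z}$ after $t_0$ is enlarged.

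Finally, every true gain has an entry of modulus at least $2\eta>e^{-\underline z/4}$. Hence no true cell is omitted. ∎

Take $\lambda_0\ge\max(t_0,1/\delta)$. Then $t_r\ge t_0$ in Schedule II, and eventually also in Schedule I. We now check each claim of the theorem.

*Power.* In round 1, a pilot has squared norm at most $Q(bM/s_g)c_1\rho\le P$. In a later round, every list is admissible, whether or not it is correct. So strip $q$ has at most $\lceil K/g\rceil mn\le2KNn$ active cells. Each has at most $e^{L-\kappa-z_{r-1}(q)}$ bins. The squared norm is therefore at most $2NnQc_1e^L\le\rho e^L=P$ for large $\rho$. This is the only place where $e^\kappa=K$ is used, and it does not arise when $R=1$.

*Error.* Summing Lemma 2 over the rounds gives a failure probability of $O(1/\ln^2\rho)$ for a regular $\mathbf H'$. On success, the squared error on $\mathbf H'$ is $o(1)$. Otherwise it is at most $2\|\mathbf H'\|_F^2+6\mu$. By Lemma 1 and the Cauchy–Schwarz inequality, its mean is at most $(11\sqrt{\delta'}+o(1))\mu$.

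There are at most $2K/g$ groups and $(1+o(1))s_g/(bQ)$ sectors. Hence $\mathrm{NMSE}\le22\sqrt{\delta'}+o(1)$, and we take $\delta'=(D/30)^2$.

*Pilots.* Multiply (5) by the number of sectors and use $nN\le(1+2\delta)b$. This gives
$$T\le(1+O(\delta))\frac{s_*}N(a+R\theta\lambda).$$
The right side is $(1+O(\delta))T_R^*$ in Schedule I, and $(1+O(\delta))T_\infty^*+O(s\ln\ell)$ in Schedule II. If $a>(1-\delta)\ell$, the one-round design gives $T\le(1+O(\delta))s_*\ell/N\le(1+O(\delta))T_\infty^*$. This suffices for both (a) and (b).

*Feedback.* A sample of round $r$ costs $z_{r-1}(Q)+O(1)$ nats, so
$$B\le(1+O(\delta))\,s_*\Big(\kappa+\sum_{r=1}^R\theta\lambda z_{r-1}(Q)\Big).$$
The term $r=R$ equals $L-\kappa$. The earlier terms sum to $o(L)$ in Schedule I, and to at most $L/(\lambda-1)\le2\delta L$ in Schedule II. Thus $B\le(1+O(\delta))B^*$.

*Complexity.* Step 3 examines $e^{O(L)}$ lists for each group, sector and round. ∎

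### B. An Information Inequality for Adaptive Measurements

In this appendix, $(\mathbf G_\sigma)$ is any finite family of independent square-integrable complex vectors, with laws $\pi_\sigma$. An *exploration* starts from information independent of this family. It then performs a fixed finite sequence of steps of two kinds.

- A *disclosure* reveals $\mathbf G_\sigma$ for a set of indices chosen from the current information.
- A *measurement* reveals $y_l=\sum_\sigma\mathbf c_{l\sigma}^{\mathsf T}\mathbf G_\sigma+n_l$. The coefficients are chosen from the current information, and $n_l\sim\mathcal{CN}(0,1)$ is fresh noise.

The last step discloses everything. Let $\xi_{l\sigma}=\mathbf c_{l\sigma}^{\mathsf T}\mathbf G_\sigma$ if $\sigma$ is undisclosed at measurement $l$, and let $\xi_{l\sigma}=0$ otherwise. Put
$$v_l=\sum_\sigma\mathbb E|\xi_{l\sigma}|^2.$$
This sum has no cross terms, so it ignores any coherent gain. Let $\pi_\sigma^-$ be the posterior law of $\mathbf G_\sigma$ just before its disclosure, and put $J=\sum_\sigma\mathbb E\,\mathrm D(\pi^-_\sigma\|\pi_\sigma)$.

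**Lemma 3.** If there are $p\ge1$ measurements and $V=\sum_l\ln(1+v_l)<\infty$, then
$$J\le V+p\ln(1+V/p)+4p .$$

*Proof.* Let $\mathcal E$ and $\mathcal E'$ be the information just before and just after measurement $l$. Let $I_l=I((\mathbf G_\sigma);y_l\mid\mathcal E)$, which is finite because $v_l$ is. Let $J_l$ be the expected sum, over undisclosed $\sigma$, of the divergence of the posterior of $\mathbf G_\sigma$ given $\mathcal E'$ from its posterior given $\mathcal E$. We first show that
$$
\sum_lJ_l\le J\le\sum_lI_l. \tag{10}
$$

For the left inequality, follow the posterior of one $\mathbf G_\sigma$ until just before its disclosure. By the chain rule, each step increases its expected divergence from $\pi_\sigma$ by the expected divergence between the two successive posteriors. Keep only the measurement steps and sum over $\sigma$.

For the right inequality, let $\Psi$ be the expected divergence of the joint posterior of the undisclosed vectors from their product prior. It starts and ends at zero. Measurement $l$ increases it by $I_l$. By the chain rule, a disclosure decreases it by the expected divergence of the joint posterior of the vectors being disclosed. Since the prior is a product, this is at least the sum of their marginal divergences. The decreases therefore total at least $J$, which proves (10).

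Next we bound $I_l$ in terms of $J_l$. For two laws $\mathsf P,\mathsf Q$, we have $\int(\sqrt{d\mathsf P}-\sqrt{d\mathsf Q})^2\le\mathrm D(\mathsf P\|\mathsf Q)$. Factoring $d\mathsf P-d\mathsf Q$ and applying Cauchy–Schwarz gives the standard bound
$$
|\mathbb E_{\mathsf P}\xi-\mathbb E_{\mathsf Q}\xi|^2\le2\big(\mathbb E_{\mathsf P}|\xi|^2+\mathbb E_{\mathsf Q}|\xi|^2\big)\,\mathrm D(\mathsf P\|\mathsf Q).
$$
Apply it to the two posteriors of each undisclosed $\mathbf G_\sigma$, with $d_\sigma=\mathbb E[\xi_{l\sigma}\mid\mathcal E']-\mathbb E[\xi_{l\sigma}\mid\mathcal E]$. A second use of Cauchy–Schwarz yields
$$\mathbb E\sum_\sigma|d_\sigma|\le2\sqrt{v_lJ_l}.$$

The variable $\tilde y=\sum_\sigma\xi_{l\sigma}+n_l$ differs from $y_l$ by a known quantity, so it is $\mathcal E'$-measurable. Hence
$$\tilde y-\mathbb E[\tilde y\mid\mathcal E]=\sum_\sigma d_\sigma+\mathbb E[n_l\mid\mathcal E'].$$
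The mean modulus of this difference is at most $x=1+2\sqrt{v_lJ_l}$. A complex variable with mean modulus at most $x$ has differential entropy at most $\ln(\pi e^2x^2/2)$. Subtract the noise entropy $\ln(\pi e)$ and use $x^2\le4(1+v_l)(1+J_l)$. This gives
$$I_l\le\ln(1+v_l)+\ln(1+J_l)+\ln(2e).$$

Summing over $l$, and using (10) and Jensen's inequality, we obtain
$$J/p\le V/p+\ln(1+J/p)+\ln(2e).$$
Since $\ln(1+y)\le y/2+1/5$, it follows that $J/p\le2V/p+4$. Substituting this into the logarithm proves the lemma, because $\ln(10e)<4$. ∎

### C. Posterior Estimates for a Typical Path

Let $\mathcal F_0$ contain all random seeds. Let $\mathcal F_r$ contain, in addition, the unquantized observations of rounds $1,\dots,r$.

To prove (7), it is enough to find within every subsequence a further subsequence along which it holds. We may therefore assume that $K$ is constant or that $K\to\infty$. In the second case, we add all common vectors $\mathbf G_\sigma$ to $\mathcal F_0$. We subtract their contributions from the observations, from $\mathbf H$ and from $\mathbf H^e$, and we remove them from the set of candidates. The estimation error is unchanged. Candidates with $\varepsilon_\sigma=0$ are also removed. In both cases,
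$$U:=\sum_\sigma\varepsilon_\sigma=(1+o(1))Ks_*,\qquad\varepsilon_\sigma\le\varepsilon:=s/M=e^{-L}.$$

Define
$$w_\sigma(r)=\Pr(S_\sigma=1\mid\mathcal F_r),\qquad u_\sigma(r)=\ln^+\frac{w_\sigma(r)}{\varepsilon_\sigma},$$
$$\omega_\sigma(r)=\mathbb E[\|\mathbf G_\sigma\|^2\mid\mathcal F_r],\qquad W_j(r)=\sum_{\sigma\text{ in bin }j}\omega_\sigma(r),\qquad Z_j(r)=\ln^+\frac{W_j(r)}{KN\varepsilon}.$$
Thus $u_\sigma$ measures how well a path has been located. The quantity $Z_j$ measures the SNR gain, averaged over the users, obtained by transmitting into bin $j$. Note that $Z_j(0)=0$.

Let $\mathbb P^*$ be the law obtained by choosing $\sigma$ with probability $\varepsilon_\sigma/U$ and conditioning on $S_\sigma=1$. Under $\mathbb P^*$, symbols without subscripts refer to the chosen $\sigma$ and its bin $j$.

Let $\tau_j$ be stopping times of $(\mathcal F_r)$. For $\sigma$ in bin $j$, let $X_\sigma\ge0$ be $\mathcal F_{\tau_j}$-measurable. Then $\mathbb E^*X=U^{-1}\sum_\sigma\mathbb E[w_\sigma(\tau_j)X_\sigma]$. Applying this identity to an indicator gives
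$$
\mathbb P^*\big(X>x\,w(\tau)\big)\le\frac{\sum_\sigma\mathbb EX_\sigma}{xU}. \tag{11}
$$

The next lemma says that a path attracts extra power only after about $\ln K$ nats have been learned about its location.

**Lemma 4.** For all stopping times $\tau_j\le R$ and all $x\ge1$,
$$\mathbb P^*\Big(Z(\tau)>(u(\tau)-\ln K)^++\ln(2x)\Big)\le C/x .$$

*Proof.* Since $w\le\varepsilon e^u$, it suffices to show that $W(\tau)\le x(w(\tau)+KN\varepsilon)$ with probability at least $1-C/x$.

If $K$ is constant, apply (11) to $X_\sigma=W_j(\tau_j)$. Here $\sum_\sigma\mathbb EX_\sigma\le(K+1)KNs\le CU$.

If $K\to\infty$, apply (11) to $X_\sigma=\omega_\sigma(\tau_j)$. This gives $\omega(\tau)\le xw(\tau)$ with probability at least $1-N/x$.

It remains to bound the other candidates in the bin. Once $\mathcal F_r$ is given, the pilots of the first $r$ rounds are determined, and the likelihood (1) factors over the users. The individual channels of different users are therefore conditionally independent given $\mathcal F_r$, and hence also given $\mathcal F_{\tau_j}$. For distinct $\sigma,\sigma'$ in bin $j$,
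$$\mathbb E[w_\sigma(\tau_j)\,\omega_{\sigma'}(\tau_j)]=\mathbb E[S_\sigma\|\mathbf G_{\sigma'}\|^2]=N\varepsilon_\sigma\varepsilon_{\sigma'}.$$
Thus $\mathbb E^*[W(\tau)-\omega(\tau)]\le KN\varepsilon$, and Markov's inequality finishes the proof. ∎

**Lemma 5.** Fix $r\le R$ and caps $z_1,\dots,z_r\ge0$. Let $\tau_j$ be the first $k\in\{0,\dots,r-1\}$ with $Z_j(k)>z_{k+1}$, and let $\tau_j=r$ if there is none. Then
$$
\mathbb E^*u(\tau)\le1+\frac{KN}U\Big[\sum_{k\le r}T^{(k)}(z_k+\ln\rho)+T\Big(5+\ln\big(2+\ln\rho+\max_kz_k\big)\Big)\Big].
$$

*Proof.* Run the first $r$ rounds of the scheme as an exploration, with the pilots unchanged. Before round $k$, disclose the candidates in all bins with $\tau_j=k-1$. Then make the $KNT^{(k)}$ scalar measurements of that round one at a time.

Let slot $t$ belong to round $k$, and put $P_t=\mathbb E\|\mathbf x_t\|^2$. Both $\mathbf x_t$ and the event $\{\tau_j\ge k\}$ are $\mathcal F_{k-1}$-measurable. So the $KN$ measurements of this slot satisfy
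$$\sum_lv_l=\mathbb E\sum_j|\mathbf x_t(j)|^2\,1_{\{\tau_j\ge k\}}W_j(k-1)\le KN\rho e^{z_k}P_t/P.$$
For $\rho\ge1$ we have $\ln(1+\rho e^{z_k}P_t/P)\le z_k+\ln\rho+P_t/P$. Jensen's inequality and the power constraint then give
$$V\le KN\Big[\sum_{k\le r}T^{(k)}(z_k+\ln\rho)+T\Big].$$
The bound of Lemma 3 increases with $p$, and $p\le KNT$. Hence $J$ is at most $KN$ times the bracket in the statement. This is also true when there are no measurements, since then $J=0$.

For the lower bound on $J$, the information available just before $\sigma$ is disclosed contains $\mathcal F_{\tau_j}$. By data processing, $J$ is at least the sum of the expected binary divergences of $w_\sigma(\tau_j)$ from $\varepsilon_\sigma$. The binary divergence is at least $w\ln(w/\varepsilon_\sigma)-w+\varepsilon_\sigma$. Also $\mathbb Ew_\sigma(\tau_j)=\varepsilon_\sigma$, and $w\ln(w/\varepsilon_\sigma)\ge w\ln^+(w/\varepsilon_\sigma)-\varepsilon_\sigma$. Therefore
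$$
J\ge U\,(\mathbb E^*u(\tau)-1), \tag{12}
$$
which proves the lemma. ∎

**Lemma 6.** Suppose $\mathbf H^e$ is measurable with respect to a $\sigma$-field $\mathcal F$. Put $w_\sigma=\Pr(S_\sigma=1\mid\mathcal F)$ and $\Lambda=\{w\ge L^{-2}\}$. Then
$$\frac s{s_*}\,\mathrm{NMSE}\ge\psi\big(1-\mathbb P^*(\Lambda)\big)-o(1).$$

*Proof.* Let $\hat w_{ij}=\Pr(\mathbf H_i(j)\ne0\mid\mathcal F)$. Cauchy–Schwarz gives
$$\|\mathbb E[\mathbf H_i(j)\mid\mathcal F]\|^2\le\hat w_{ij}\,\mathbb E[\|\mathbf H_i(j)\|^2\mid\mathcal F].$$
The mean squared error of any estimator is thus at least $\sum_{i,j}\mathbb E[(1-\hat w_{ij})\|\mathbf H_i(j)\|^2]$.

For each $\sigma$, fix a user $i(\sigma)$ who sees it, and apply (11) to $X_\sigma=\hat w_{i(\sigma)j}$, with $\mathcal F$ in place of $\mathcal F_{\tau_j}$. Since $\sum_\sigma\mathbb EX_\sigma\le(K+1)s\le CU$, we get $\mathbb P^*(X>Lw)\le C/L$.

Let $E$ be the event that $X\le1/L$ and that $\sigma$ is the only path of user $i(\sigma)$ in its bin. Then $\mathbb P^*(E)\ge1-\mathbb P^*(\Lambda)-C/L-\varepsilon$. Let $\mathbf g$ be the part of $\mathbf G_\sigma$ seen by $i(\sigma)$, which is $\mathcal{CN}(0,\mathbf I_N)$ under $\mathbb P^*$. The mean squared error is at least
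$$(1-1/L)\,U\,\mathbb E^*[\|\mathbf g\|^2;E]\ge(1-1/L)\,UN\,\psi(\mathbb P^*(E)).$$
Divide by $KNs$ and use the uniform continuity of $\psi$. ∎

By Lemma 6, Theorems 2 and 3 follow once we show that $\limsup\mathbb P^*(\Lambda)\le\alpha$. On $\Lambda$ we have $\ln(w/\varepsilon_\sigma)\ge L-2\ln L$.

### D. Proof of Theorem 2

*(a)* Take $\mathcal F=\mathcal F_R$. Apply Lemma 5 with $r=R$ and with every cap equal to $z=\sqrt{\ln\rho}$. This gives
$$\mathbb E^*u(\tau)\le1+(1+o(1))\frac{NT\ln\rho}{s_*}.$$

If $\tau<R$, then $Z(\tau)>z$. By Lemma 4 with $2x=e^z$, this implies $u(\tau)>\ln K$, except on an event of probability $O(e^{-z})=o(1)$. If $\tau=R$ and $\Lambda$ occurs, then $u(\tau)\ge L-2\ln L$. Hence
$$\mathbb E^*u(\tau)\ge(\mathbb P^*(\Lambda)-o(1))\,\kappa.$$
Since $\kappa\to\infty$, the two bounds give $\limsup\mathbb P^*(\Lambda)\le\limsup T/T_\infty^*\le\alpha$.

*(b)* Let $\mathcal F$ be generated by $\mathcal F_0$ and the feedback messages. The indicators are independent of each other and of $\mathcal F_0$, so $KB\ge\sum_\sigma I(S_\sigma;\mathcal F)$. The computation leading to (12) bounds this sum below by
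$$U\big(\mathbb P^*(\Lambda)(L-2\ln L)-1\big).$$
Thus $\limsup\mathbb P^*(\Lambda)\le\limsup B/B^*\le\alpha$. ∎

### E. Proof of Theorem 3

Take $\mathcal F=\mathcal F_R$. If $R=1$, Lemma 5 with $z_1=0$ gives
$$\mathbb P^*(\Lambda)(L-2\ln L)\le1+(1+o(1))NT\ln\rho/s_*,$$
which is the required bound.

Let $R\ge2$, and in this appendix put $\lambda=\ell^{1/R}$. Pass to a subsequence along which $a/\lambda\to\bar a\in[0,\infty]$. If $\bar a=\infty$, then $K\to\infty$ and $T_R^*/T_\infty^*\to1$, so Theorem 2 applies.

Suppose $\bar a<\infty$. Then $a=o(\ell)$, and eventually $\kappa=\ln K$. Along a further subsequence, $NT^{(r)}/(s_*\lambda)\to\gamma_r$ for each $r$, where
$$
\sum_{r=1}^R\gamma_r\le\alpha\big(\bar a+R\,(R!)^{-1/R}\big). \tag{13}
$$

**Step 1: Limiting constraints.** Define
$$\zeta_r=\frac{u(r)}{\lambda^r\ln\rho},\qquad\chi_1=(\zeta_1-\bar a)^+,\qquad\chi_r=\zeta_r\quad(r\ge2).$$
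By compactness, we may assume that the $\mathbb P^*$-law of $(1_\Lambda,\zeta_1,\dots,\zeta_R)$ converges weakly on $\{0,1\}\times[0,\infty]^R$. We use the same symbols for the limit variables, and write $\mathbb P$ and $\mathbb E$ for their law. Let $\beta=\mathbb P(\Lambda)=\lim\mathbb P^*(\Lambda)$. Since $\lambda^R\ln\rho=L$, we have $\chi_R\ge1$ almost surely on $\Lambda$.

Lemma 5 with $r=1$ and $z_1=0$ gives
$$
\mathbb E\zeta_1\le\gamma_1. \tag{14}
$$

For $r\ge2$, fix numbers $0<y_k<y_k'$ for $1\le k<r$. Apply Lemma 5 with $z_1=0$ and $z_{k+1}=y_k'\lambda^k\ln\rho$. After division by $\lambda^r\ln\rho$, its right side tends to $\gamma_ry'_{r-1}$.

By Lemma 4 at the fixed times $k<r$, the event $\{\chi_k<y_k\text{ for all }k<r\}$ implies $\tau=r$, except with $\mathbb P^*$-probability $o(1)$. This event is open. We truncate $\zeta_r$, apply the portmanteau theorem, and then remove the truncation, obtaining
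$$\mathbb E[\zeta_r;\ \chi_k<y_k\text{ for all }k<r]\le\gamma_ry'_{r-1}.$$

Starting from (14), induction on $r$ shows that every $\chi_r$ is finite almost surely. Now let $y_1,\dots,y_{r-2}\to\infty$, and let $y_{r-1}$ and $y'_{r-1}$ decrease to $y$. This yields
$$
\mathbb E[\chi_r;\ \chi_{r-1}\le y]\le\gamma_r\,y\qquad(y\ge0,\ 2\le r\le R). \tag{15}
$$

**Step 2: Backward induction.** Put $\Gamma_r=\prod_{k>r}\gamma_k$. We claim that every event $E\subseteq\Lambda$ satisfies
$$
\Gamma_r\,\mathbb E[\chi_r;E]\ge\frac{\mathbb P(E)^{R-r+1}}{(R-r+1)!}, \tag{16}
$$
whenever the expectation is finite. For $r=R$, this follows from $\chi_R\ge1$ on $\Lambda$.

Suppose (16) holds for some $r\ge2$. Put $h=R-r+1$ and $F(y)=\mathbb P(E\cap\{\chi_{r-1}\le y\})$. Apply (16) to $E\cap\{\chi_{r-1}\le y\}$, on which the expectation is finite by (15). Then (15) gives
$$
\Gamma_{r-1}\,y\ge F(y)^h/h!\qquad(y\ge0). \tag{17}
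$$
For $0<x<\mathbb P(E)$, the quantile $y(x)=\inf\{y:F(y)\ge x\}$ is finite and satisfies $\Gamma_{r-1}y(x)\ge x^h/h!$. Integrating over $x$ proves (16) for $r-1$.

**Step 3: Optimization.** Inequality (17) with $r=2$, $E=\Lambda$ and $y=0$ shows that $\chi_1>0$ almost surely on $\Lambda$. Hence $\zeta_1=\bar a+\chi_1$ on $\Lambda$. By (14),
$$\gamma_1-\beta\bar a\ge\mathbb E[\chi_1;\Lambda]\ge0.$$
Then (16) with $r=1$ gives
$$(\gamma_1-\beta\bar a)\,\gamma_2\cdots\gamma_R\ge\beta^R/R! .$$
By the inequality of arithmetic and geometric means,
$$\sum_{r=1}^R\gamma_r\ge\beta\big(\bar a+R\,(R!)^{-1/R}\big).$$
Comparison with (13) gives $\beta\le\alpha$, and Lemma 6 completes the proof. ∎
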